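\documentclass[11pt]{article}
\usepackage[total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}
\def\R{{\mathbb R}}
\def\D{{\mathcal D}}
\def\K{{\mathcal K}}
\def\W{{\mathcal W}}
\def\one{{\mathbf 1}}
\def\diag{{\rm diag}}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\allowdisplaybreaks

\begin{document}

\title{Polylogarithmic branch-and-bound trees via quadratic cuts for global optimization of nonconvex quadratic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the size of spatial branch-and-bound trees with semidefinite programming (SDP) bounds depends on the relative accuracy $\epsilon$ for linearly constrained quadratic programs. Let $r$ be the smaller of the numbers of positive and negative eigenvalues of the Hessian on the nullspace of the equality constraints. We give an algorithm that solves every continuous instance in $n$ bounded variables with $n^{O(n)}\log^{r+1}(1/\epsilon)$ nodes. Each leaf needs only one quadratic cut. The estimate contains no condition number, and the minimizers may be degenerate or nonisolated. It extends to mixed-integer problems. For every $r\geq1$, the exponent $r+1$ is optimal, even if the SDP relaxation is solved exactly at all nodes. In contrast, spectral relaxations, and quadratic cuts that treat the equality constraints through a fixed penalty, can require $(1/\epsilon)^{\Omega(n)}$ nodes already for $r\leq1$.
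\end{abstract}

\section{Introduction}

This paper concerns the number of nodes that branch-and-bound needs in order to solve
\begin{equation}\label{problem}
\begin{array}{cl}
\underset{x\in\R^n}{\min} & f(x):=x^TQx+q^Tx\\
{\rm s.t.} & Ax=b\\
& x_i\in S_i,\ \forall i\in[n]:=\{1,\dots,n\}.
\end{array}
\end{equation}
Here $Q$ is any symmetric matrix, and each $S_i$ consists of finitely many compact intervals, some of which may be points. Quadratic programs (QPs) over polytopes and bounded mixed-integer QPs both have this form. We assume that \eqref{problem} is feasible. We write $f^*$ for its optimal value and $\Delta$ for the difference between the largest and smallest feasible values of $f$. The goal is to close the optimality gap to $\epsilon\Delta$.

Many relaxations of \eqref{problem} are built by perturbing the diagonal of $Q$. Spectral relaxations use a uniform perturbation~\cite{nrs21}. Dong~\cite{dong} used nonuniform perturbations to derive quadratic cuts that approximate the SDP relaxation of Buchheim and Wiegele~\cite{bw}. Nohra, Raghunathan and Sahinidis~\cite{nrs22} obtained stronger cuts by requiring convexity only on the nullspace of $A$. They related these cuts to an SDP relaxation and observed substantially smaller trees in BARON. Their theory compares the bounds at a single node. It leaves open what bounds of SDP quality do for the tree as a whole.

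The usual theory of tree size does not separate these relaxations, since all of them have an error of second order in the diameter of the box. Analyses of the cluster problem~\cite{dk,wsb,kb} show that second order suffices near an isolated minimizer with suitable growth, and their estimates depend on the growth constants. The standard guarantees for spatial partitioning that hold on all instances are polynomial in $1/\epsilon$. With $k$ negative eigenvalues, Vavasis~\cite{vavasis} solves on the order of $\epsilon^{-k/2}$ convex subproblems; see Del Pia~\cite{delpia} for the latest result in this direction. Finite trees are available for separable concave problems~\cite{ss}, and for general QPs if one branches on the KKT conditions~\cite{bv}. We study the scheme used by general-purpose solvers, which splits the ranges of the variables and uses relaxations that are valid at every feasible point.

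Our results involve one parameter. Restrict the form $h^TQh$ to the vectors $h$ such that $Ah=0$ and $h_i=0$ whenever $S_i$ is finite. If the restriction has $k_+$ positive and $k_-$ negative eigenvalues, we set
\[
r:=\min\{k_+,k_-\}.
\]

The first contribution is an algorithm that solves every continuous instance with
\[
n^{O(n)}\log^{r+1}(1/\epsilon)
\]
nodes (Theorem~\ref{thm:upper}). The implied constant is absolute. For general $S_i$, the estimate is multiplied by the number of ways of choosing one interval for each variable. Thus $O(\log^2(1/\epsilon))$ nodes suffice in any fixed dimension when there is one negative eigenvalue, or one positive eigenvalue, whatever the dimension of the optimal set. To our knowledge, no polylogarithmic estimate valid for all QPs was known for this type of tree.

The second contribution is a matching lower bound (Theorem~\ref{thm:lower}). For each $r\geq1$, there is a box-constrained QP on which every tree with the SDP bounds of~\cite{nrs22} has $\Omega(\log^{r+1}(1/\epsilon))$ leaves. The exponent still grows linearly with $r$ if all McCormick inequalities are added to the SDP.

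The third contribution shows that both refinements of the diagonal perturbation are needed (Theorem~\ref{thm:weak}). Uniform perturbations can force $(1/\epsilon)^{\Omega(n)}$ leaves. So can the entire family of cuts in~\cite{dong}, and the family in~\cite{nrs22} for any fixed value of its penalty parameter.

Several ingredients have precedents. Perturbations scaled by the widths of a box occur in $\alpha$BB~\cite{abb}, and inscribed Dikin ellipsoids were applied to nonconvex QP by Ye~\cite{ye}. Covers by cells whose size is proportional to the slacks appear in~\cite{chkm}, and Ari and Hildebrand~\cite{ah} recently applied parallelepiped covers to integer QP. The arguments of \S\ref{sec:curvature} are continuous counterparts of these ideas, and they give an exponent that grows with $n$. The main work is to lower this exponent to $r+1$. For this we let a barrier function choose the branching points, and we show that the resulting boxes have at most $r$ independent scales at each accuracy. The proof uses bases of maximum volume~\cite{knuth} and groups variables by scale, in the spirit of layered interior-point methods~\cite{vy}.

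We construct the cuts in \S\ref{sec:cuts}, describe the algorithm in \S\ref{sec:algorithm}, and count its nodes in \S\ref{sec:size}. The lower bounds are proved in \S\ref{sec:lower}, and \S\ref{sec:conclusions} contains closing remarks.

Inequalities between vectors are componentwise, $\one$ is the all-ones vector, and the columns of $Z$ form a basis of the nullspace of $A$. We write $F:=f-f^*$ and $\log:=\log_2$, and we assume $n\geq2$ and $0<\epsilon\leq1/e$. Convex subproblems are assumed to be solved exactly.

\section{Construction and analysis of scaled quadratic cuts}\label{sec:cuts}

\subsection{Relaxations and trees}

Consider a box $B=[l,u]$, from which any fixed variables have been substituted out, and let $\eta_i(x):=(x_i-l_i)(u_i-x_i)$. Each vector in
\[
\D:=\{d\geq0: Z^T(Q+\diag(d))Z\succeq0\}
\]
defines a quadratic cut. With this one cut, the relaxation is the convex QP
\begin{equation}\label{qp}
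\mu_d(B):=\min\{f(x)-d^T\eta(x): Ax=b,\ x\in B\}.
\end{equation}
An infeasible relaxation has value $+\infty$. The error of the cut satisfies
\begin{equation}\label{gap}
0\leq d^T\eta(x)\leq\frac14\sum_{i=1}^n d_i(u_i-l_i)^2,\quad\forall x\in B.
\end{equation}
In terms of $W=X-xx^T$, the SDP relaxation of~\cite{nrs22} for continuous variables is
\begin{equation}\label{sdp}
\begin{array}{rl}
\mu_{\rm SDP}(B):=\min & f(x)+\langle Q,W\rangle\\
{\rm s.t.} & Ax=b,\ x\in B,\ W\succeq0,\ AW=0\\
& W_{ii}\leq\eta_i(x),\ \forall i\in[n].
\end{array}
\end{equation}
If $d\in\D$ and $(x,W)$ is feasible in \eqref{sdp}, then $\langle Q+\diag(d),W\rangle\geq0$. Hence $\mu_d(B)\leq\mu_{\rm SDP}(B)$.

A \emph{tree} is obtained from the box defined by the variable bounds by repeatedly splitting the range of one variable in two. A box may also be shrunk, provided that it loses no feasible point. An \emph{$\epsilon$-tree} for a relaxation is a tree in which every leaf has a bound of at least $f^*-\epsilon\Delta$. Any run that proves a gap of $\epsilon\Delta$ by these operations produces an $\epsilon$-tree.

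\subsection{Reduction to a standard form}\label{sec:standard}

We first branch until one interval of each $S_i$ has been selected. We call the resulting continuous problems \emph{pieces} and denote their number by $\Pi$. A feasible piece has optimal value at least $f^*$ and range at most $\Delta$. Its parameter is at most $r$, because restricting a form to a subspace cannot increase $k_+$ or $k_-$. It is therefore enough to treat one feasible piece.

We tighten the bounds of this piece by linear programming, remove the fixed variables, and scale the others to $[0,1]$. If no variable remains, the piece is solved. Otherwise, we add a variable $x_i'=1-x_i$ for each $i$. This at most doubles $n$ and does not increase $r$. After renaming, the feasible set has the \emph{standard form}
\begin{equation}\label{standard}
P=\{x\in\R^n: Ax=b,\ x\geq0\},\qquad \max_{x\in P}x_i=1,\ \forall i\in[n].
\end{equation}
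By averaging $n$ maximizers, we obtain a point $c\in P$ with $c\geq\one/n$.

An $\epsilon$-tree for \eqref{standard} translates back to the piece. Indeed, a split on $x_i'$ is a split on $x_i$, and the intervals of $x_i$ and $x_i'$ together define one interval for $x_i$. On that interval, $\eta_i$ is no larger than either of the two corresponding terms in the standard form. Adding the perturbations of $x_i$ and $x_i'$ therefore gives an admissible cut whose bound is at least as large. Until Theorem~\ref{thm:upper}, all notation refers to a problem in standard form.

\subsection{Curvature at the scale of a box}\label{sec:curvature}

For a vector $w>0$, define
\[
\gamma(w):=\max\Big\{-h^TQh: Ah=0,\ \sum_{i=1}^n h_i^2/w_i^2\leq1\Big\}.
\]
This number is nonnegative and is obtained from one generalized eigenvalue problem. The vector with entries $g/w_i^2$ belongs to $\D$ whenever $g\geq\gamma(w)$. If $w=u-l$ and $g=\gamma(w)$, then the error \eqref{gap} is at most $n\gamma(w)/4$.

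\begin{example}
For $f(x)=x_1x_2$ without equality constraints, $\gamma(w)=w_1w_2/2$. The scaled cut has maximum error $w_1w_2/4$, which tends to zero as soon as one width does. The best uniform perturbation has maximum error $(w_1^2+w_2^2)/8$.
\end{example}

The last part of the next proposition says that a nearly optimal point has little negative curvature at the scale of its own coordinates.

\begin{proposition}\label{prop:gamma}
The function $\gamma$ has the following properties:
\begin{enumerate}[(i)]
\item It is nondecreasing, and $\gamma(\lambda w)=\lambda^2\gamma(w)$ for $\lambda>0$.
\item If $x,x'\in P$ and $x,x'\leq w$, then $(x-x')^TQ(x-x')\geq-n\gamma(w)$.
\item If $x\in P$ and $x>0$, then $\gamma(x)\leq F(x)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) follows from the definition. So does (ii), since $|x_i-x_i'|\leq w_i$. For (iii), let $h$ attain $\gamma(x)$. Then $|h_i|\leq x_i$, so $x\pm h\in P$. Consequently, $f^*\leq\frac12(f(x+h)+f(x-h))=f(x)-\gamma(x)$.
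\end{proof}

We will also use the identity
\begin{equation}\label{segment}
F((1-\sigma)x+\sigma x')=(1-\sigma)F(x)+\sigma F(x')-\sigma(1-\sigma)(x-x')^TQ(x-x').
\end{equation}
These facts already yield a polylogarithmic tree that works for all objectives at once.

\begin{proposition}\label{prop:grid}
There is a grid on $[0,1]^n$ with $O(\sqrt n\log(n/\epsilon))$ intervals per variable whose cells are the leaves of an $\epsilon$-tree for every problem in standard form. One cut per cell suffices.
\end{proposition}

\begin{proof}
Let $\sigma=\epsilon/5$ and $\theta=2\sigma/n$. Use the breakpoints $\theta((1+n^{-1/2})^j-1)$, $j\geq0$, truncated at $1$. The widths of a cell $[l,u]$ then satisfy $w\leq(l+\theta\one)/\sqrt n$. Let $x$ be a feasible point of the cell, and put $x_\sigma=(1-\sigma)x+\sigma c$. Then $x_\sigma\geq(l+\theta\one)/2$. Applying \eqref{segment} at the midpoint gives $-(x-c)^TQ(x-c)\leq4\Delta$, and hence $F(x_\sigma)\leq F(x)+5\sigma\Delta$. For $d_i=\gamma(w)/w_i^2$, Proposition~\ref{prop:gamma} yields
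\[
d^T\eta(x)\leq n\gamma(w)/4\leq\gamma(x_\sigma)\leq F(x)+\epsilon\Delta.
\]
Thus $f(x)-d^T\eta(x)\geq f^*-\epsilon\Delta$.
\end{proof}

As a by-product, the convex hull of the SDP relaxations of the cells, taken in the space of $(x,X)$, is a relaxation of $\{(x,xx^T):x\in P\}$ with relative error $\epsilon$ for every objective. For fixed $n$, its disjunctive SDP formulation has polylogarithmic size. An exact SDP formulation does not exist in general, even when $P$ is a simplex~\cite{bkt}.

\section{A branch-and-bound algorithm guided by a barrier function}\label{sec:algorithm}

The grid of Proposition~\ref{prop:grid} resolves the order of magnitude of every variable. The algorithm in this section refines the range of a variable only if that variable remains small when a barrier pushes it away from zero. We use the constants
\[
M:=100n^2,\qquad K:=4M^3.
\]

\subsection{Nodes and their bounds}\label{sec:nodes}

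A \emph{major node} consists of a box $[l,u]$, a level $t>0$ and a reference point $\bar x\in P$. Each $u_i\leq1$ is an integer power of $2$, and $l_i\in\{0,u_i/2\}$. We maintain the conditions
\begin{subequations}\label{inv}
\begin{align}
&\gamma(u)\leq Kt,\label{inv1}\\
&F(\bar x)\leq Mt,\qquad \bar x\leq Mu,\qquad \bar x_i\geq u_i/(2M)\ \text{ whenever } l_i=0.\label{inv2}
\end{align}
\end{subequations}

The root has the box $[0,1]^n$, the reference point $c$, and the level $t_{\rm root}:=f(c)-\mu_d([0,1]^n)$, where $d=\gamma(\one)\one$. Proposition~\ref{prop:gamma} gives $\gamma(\one)\leq n^2F(c)$. By \eqref{gap},
\begin{equation}\label{root}
F(c)\leq t_{\rm root}\leq(1+n^3/4)F(c)\leq n^3\Delta.
\end{equation}
If $t_{\rm root}=0$, this relaxation proves that $c$ is optimal. Otherwise, the root satisfies \eqref{inv}.

To \emph{evaluate} a major node, we divide each side of its box into $M^2$ equal parts. On each of the $M^{2n}$ cells, we solve \eqref{qp} with $d_i=Kt/u_i^2$. This vector belongs to $\D$ by \eqref{inv1}. Let $\beta$ be the smallest of the bounds and, if $\beta$ is finite, let $z\in P\cap[l,u]$ be a minimizer that attains it. The error \eqref{gap} is at most $nKt/(4M^4)\leq t$, so
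\begin{equation}\label{eval}
f(z)\leq\beta+t.
\end{equation}
We always select an open node with the smallest $\beta$. Since the open nodes cover $P$, the selected node satisfies $\beta\leq f^*$, and therefore $F(z)\leq t$.

\subsection{The centering step}

At the selected node, consider the function
\[
\Psi(x):=\frac{F(x)}{t}+\sum_{i=1}^n\phi_i(x_i),\qquad
\phi_i(x_i):=\frac{x_i}{u_i}-\ln\frac{x_i}{u_i}+\frac{l_i}{x_i}.
\]
We need only an approximate stationary point of $\Psi$, and this point may lie outside the box. Starting from $x^{(0)}:=(1-M^{-6})z+M^{-6}\bar x$, we compute
\begin{equation}\label{prox}
x^{(k+1)}:=\arg\min\Big\{\Psi(x)+K\sum_{i=1}^n\frac{(x_i-x_i^{(k)})^2}{u_i^2}: Ax=b,\ x>0\Big\}.
\end{equation}
The unknown constant $f^*$ does not affect this problem. By \eqref{inv1}, its objective is strictly convex on the feasible set. The minimum is attained because $P$ is bounded and $\Psi$ tends to infinity when a coordinate tends to zero. We stop as soon as $|x_i^{(k+1)}-x_i^{(k)}|\leq u_i/(2K)$ for all $i$, and we call $\hat x:=x^{(k+1)}$ the \emph{center} of the node.

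To describe the center, we introduce the affine space of primal-dual pairs
\[
\K:=\{(x,s)\in\R^n\times\R^n: Ax=b,\ 2Qx+q-s\in{\rm range}(A^T)\}.
\]

\begin{proposition}\label{prop:center}
Suppose that \eqref{inv} holds and $F(z)\leq t$. Then the centering step stops after at most $2KM+1$ iterations, and:
\begin{enumerate}[(i)]
\item $F(\hat x)\leq Mt/2$.
\item $2^{-M}u\leq\hat x\leq Mu$, and $\hat x_i\geq u_i/M$ whenever $l_i>0$.
\item There is a vector $\hat s$ such that $(\hat x,\hat s)\in\K$, $\hat x^T\hat s\leq Mt/2$, and $\hat s_i\geq t/\hat x_i-2t/u_i$ for all $i$.
\end{enumerate}
\end{proposition}

\begin{proof}
Both $z$ and $\bar x$ are at most $Mu$, and $\gamma(Mu)\leq4M^5t$. From \eqref{segment} and Proposition~\ref{prop:gamma}(ii),
\[
F(x^{(0)})\leq t+M^{-6}(M+4nM^5)t\leq2t.
\]
By \eqref{inv2}, $x_i^{(0)}\leq2u_i$. Moreover, $x_i^{(0)}\geq u_i/(2M^7)$ if $l_i=0$, and $x_i^{(0)}\geq l_i/2=u_i/4$ otherwise. In both cases $\phi_i(x_i^{(0)})\leq3+7\ln M$. Hence
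\[
\Psi(x^{(0)})\leq2+n(3+7\ln M)\leq M/2.
\]
Comparing $x^{(k+1)}$ with $x^{(k)}$ in \eqref{prox} shows that $\Psi$ never increases. It also shows that $\Psi$ decreases by at least $1/(4K)$ in each iteration that fails the stopping test. Since $\Psi\geq0$, the estimate on the number of iterations follows.

Every term of $\Psi(\hat x)$ is nonnegative, and their sum is at most $M/2$. This proves (i). For $\xi>0$, we have $\xi-\ln\xi\geq\max\{1,\xi/2,-\ln\xi\}$. Therefore $e^{-M/2}\leq\hat x_i/u_i\leq M$ and $l_i/\hat x_i\leq M/2$, which proves (ii).

The optimality conditions of the last problem \eqref{prox} state that $(\hat x,\hat s)\in\K$, where
\[
\hat s_i=t\Big(\frac1{\hat x_i}+\frac{l_i}{\hat x_i^2}-\frac{\theta_i}{u_i}\Big),\qquad
\theta_i=1+\frac{2K(\hat x_i-x_i^{(k)})}{u_i}\in[0,2].
\]
This gives the lower bound on $\hat s_i$. It also gives $\hat x^T\hat s\leq t\sum_i(1+l_i/\hat x_i)\leq t\Psi(\hat x)\leq Mt/2$.
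\end{proof}

\subsection{The branching step}\label{sec:branch}

We split the range of $x_i$ exactly when $u_i\geq2M\hat x_i$. By Proposition~\ref{prop:center}(ii), such an index has $l_i=0$. Let $v_i$ be the integer power of $2$ with $M\hat x_i\leq v_i<2M\hat x_i$. We replace $[0,u_i]$ by the intervals
\begin{equation}\label{split}
[0,v_i],\ [v_i,2v_i],\ \dots,\ [u_i/2,u_i].
\end{equation}
There are at most $M+1$ of them, because $v_i\geq2^{-M}u_i$. The children are all the boxes formed by choosing one of these intervals for each split index. All children receive the reference point $\hat x$. The \emph{main child} is the one whose lower bounds are unchanged. It receives the level $t/2$, and the others keep the level $t$. If no index is split, the only child is the same box at level $t/2$.

\begin{proposition}\label{prop:children}
Every child satisfies \eqref{inv}.
\end{proposition}

\begin{proof}
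Let $[l',u']$ be a child with level $t'\geq t/2$. Proposition~\ref{prop:center}(i) gives $F(\hat x)\leq Mt'$. We have $\hat x_i\leq Mu_i'$ by Proposition~\ref{prop:center}(ii) if $i$ is not split, and by $u_i'\geq v_i\geq M\hat x_i$ if it is. Next, $u_i'<2M\hat x_i$ holds if $i$ is not split, and also if the child takes the interval $[0,v_i]$. This proves \eqref{inv2}. It also shows that the main child has $u'\leq2M\hat x$, so Proposition~\ref{prop:gamma} gives
\[
\gamma(u')\leq4M^2F(\hat x)\leq2M^3t=Kt/2.
\]
For the other children, $\gamma(u')\leq\gamma(u)\leq Kt$.
\end{proof}

Algorithm~\ref{alg} combines these steps.

\begin{algorithm}[ht]
\caption{Branch-and-bound for a problem in standard form}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $c$ and $t_{\rm root}$. If $t_{\rm root}=0$, return $c$.
\STATE Evaluate the root as in \S\ref{sec:nodes} and declare it open.
\LOOP
\STATE Select an open node with the smallest $\beta$. Let $t$ be its level and $z$ its minimizer.
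\STATE If $t\leq\epsilon t_{\rm root}/n^3$, return $z$.
\STATE Compute the center $\hat x$ by \eqref{prox}.
\STATE Replace the node by its children as in \S\ref{sec:branch}, and evaluate them.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{Analysis of the size of the tree}\label{sec:size}

Call a major node \emph{processed} if its center is computed. We show that the vector $u$ of such a node records the orders of magnitude of a pair in $\K$. We then count the vectors with this property.

\subsection{A primal-dual pair for each node}

Let $J(u):=\{i\in[n]:u_i<1\}$. We say that $u$ is \emph{$(t,C)$-central} if some $(x,s)\in\K$ satisfies
\begin{equation}\label{central}
|x_i|\leq Cu_i,\quad |s_i|\leq Ct/u_i,\quad\forall i\in[n],\qquad\quad x_is_i\geq t/C,\quad\forall i\in J(u).
\end{equation}
The pair in Proposition~\ref{prop:center} need not satisfy \eqref{central}, since $\hat s_i$ can be negative. However, $\hat s_i$ was large and positive when the range of $x_i$ was last split. We can therefore correct the signs by averaging over ancestors.

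\begin{proposition}\label{prop:pair}
For every processed node, $u$ is $(t,C)$-central with $C=2^{M+1}M^6$.
\end{proposition}

\begin{proof}
Give the node the label $0$, and let $J=J(u)$. For each $j\in J$, give the label $j$ to the last proper ancestor at which the range of $x_j$ was split. An ancestor may carry several labels. For $j\in J\cup\{0\}$, let $u^j\geq u$ and $t_j\geq t$ be the upper bounds and the level of node $j$. Let $(x^j,s^j)$ be its pair from Proposition~\ref{prop:center}. By \eqref{split}, $u_j\geq Mx^j_j$ for $j\in J$. Define
\[
\sigma_j:=\frac{t}{2nt_j}\ \ (j\in J),\qquad \sigma_0:=1-\sum_{j\in J}\sigma_j,\qquad (x,s):=\sum_{j\in J\cup\{0\}}\sigma_j(x^j,s^j).
\]
Then $\sigma_0\geq1/2$ and $\sum_j\sigma_jt_j\leq3t/2$. In particular, $(x,s)\in\K$, $x\in P$ and $x\geq2^{-M-1}u$. Since $s_i^j\geq t_j/x_i^j-2t_j/u_i$, we obtain
\begin{equation}\label{signs}
s_i\geq-\frac{3t}{u_i},\ \ \forall i\in[n],\qquad\quad s_i\geq\Big(\frac{M}{2n}-3\Big)\frac{t}{u_i}\geq\frac{t}{u_i},\ \ \forall i\in J.
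\end{equation}
This proves the last condition in \eqref{central}.

We now bound $x^Ts$. Any two labeled nodes lie on one path from the root. If node $j$ is the higher of the nodes $j$ and $k$, then $x^j,x^k\leq Mu^j$. The definition of $\K$, Proposition~\ref{prop:gamma} and \eqref{inv1} therefore give
\[
(x^j-x^k)^T(s^j-s^k)=2(x^j-x^k)^TQ(x^j-x^k)\geq-8nM^5(t_j+t_k).
\]
Moreover, $\sum_{j<k}\sigma_j\sigma_k(t_j+t_k)\leq\sum_j\sigma_jt_j$. It follows that
\[
x^Ts=\sum_j\sigma_j(x^j)^Ts^j-\sum_{j<k}\sigma_j\sigma_k(x^j-x^k)^T(s^j-s^k)\leq\frac{3t}{2}\Big(\frac M2+8nM^5\Big).
\]
For $i\notin J$, we have $x_i\leq1=u_i$. Hence \eqref{signs} implies $x_is_i\geq-3t$ for every $i$. Consequently, each product satisfies $x_is_i\leq x^Ts+3nt\leq M^6t$. For $i\in J$, \eqref{signs} now gives $x_i\leq M^6u_i$. For all $i$, the lower bound on $x_i$ gives $s_i\leq Ct/u_i$. Together with \eqref{signs}, these are the remaining conditions in \eqref{central}.
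\end{proof}

\subsection{The number of independent scales}

The next proposition is where the inertia enters. Each scale that can vary independently of the others produces one direction of positive curvature and one of negative curvature.

\begin{proposition}\label{prop:count}
Fix $t>0$, $C\geq2$ and a positive integer $H$. At most $n^{O(n)}(\log C)^n(H+1)^r$ vectors $u\in\{1,2^{-1},\dots,2^{-H}\}^n$ are $(t,C)$-central.
\end{proposition}

\begin{proof}
Consider the linear space
\[
\W:=\{(\tau,x,s): Ax=\tau b,\ 2Qx+\tau q-s\in{\rm range}(A^T)\},
\]
which has dimension $n+1$. Index its coordinates by $I:=\{-n,\dots,n\}$, with $0$ for $\tau$, $i$ for $x_i$ and $-i$ for $s_i$. Given a $(t,C)$-central vector $u$, let $\rho_0=1$, $\rho_i=u_i$ and $\rho_{-i}=t/u_i$. Let $\W_u$ be obtained from $\W$ by dividing coordinate $j$ by $\rho_j$ for every $j\in I$. By \eqref{central}, $\W_u$ contains a vector $\zeta$ with
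\[
\zeta_0=1,\qquad\|\zeta\|_\infty\leq C,\qquad\zeta_i\zeta_{-i}\geq1/C,\ \ \forall i\in J(u).
\]
Put $\kappa(\omega):=\sum_{i=1}^n\omega_i\omega_{-i}$. If $\omega\in\W_u$ and $\omega_0=0$, then the vector $h$ with entries $h_i=u_i\omega_i$ satisfies
\begin{equation}\label{form}
Ah=0,\qquad 2h^TQh=t\,\kappa(\omega).
\end{equation}

\emph{Step 1: a graph on the coordinates.} Let the columns of $G$ be a basis of $\W_u$. Choose a set $E\subseteq I$ of $n+1$ rows that maximizes $|\det G_E|$, and let $T:=GG_E^{-1}$. The range of $T$ is $\W_u$, and $\omega=T\omega_E$ for all $\omega\in\W_u$. Cramer's rule gives $|T_{jk}|\leq1$. In addition,
\begin{equation}\label{scaling}
T_{jk}=T^E_{jk}\,\rho_k/\rho_j,\quad\forall j\in I,\ k\in E,
\end{equation}
where $T^E$ is the corresponding matrix for $\W$ and the same set $E$. Given $E$, the matrix $T^E$ does not depend on $u$.

Let $\delta:=1/(25n^2C^4)$, and call $(j,k)\in I\times E$ a \emph{link} if $|T_{jk}|\geq\delta$. Form the graph on $I$ with the edges $\{j,k\}$ and $\{-j,-k\}$ for each link. If $\Gamma$ is a connected component, so is $-\Gamma$. Call $\Gamma$ \emph{free} if $\Gamma\neq-\Gamma$ and $|j|\in J(u)$ for all $j\in\Gamma$. List the free components as $\pm\Gamma_1,\dots,\pm\Gamma_p$.

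\emph{Step 2: $p\leq r$.} Assume $p\geq1$, and fix a sign $\pi\in\{-1,1\}$. For $a\in\R^p$, define $\lambda\in\R^I$ to be $a_e$ on $\Gamma_e$, $\pi a_e$ on $-\Gamma_e$, and zero elsewhere. Set
\[
\omega'_j:=\lambda_j\zeta_j,\qquad\omega'':=T\omega'_E,\qquad\omega:=\omega''-\omega''_0\,\zeta.
\]
Then $\omega$ depends linearly on $a$, belongs to $\W_u$, and has $\omega_0=0$. Suppose that $\|a\|_\infty=1$. Since $\zeta=T\zeta_E$,
\[
\omega''_j-\omega'_j=\sum_{k\in E}T_{jk}(\lambda_k-\lambda_j)\zeta_k.
\]
Links contribute nothing to this sum, so $\|\omega''-\omega'\|_\infty\leq2(n+1)\delta C\leq4n\delta C$. As $\omega'_0=0$, the same bound holds for $|\omega''_0|$. Hence $\|\omega-\omega'\|_\infty\leq8n\delta C^2\leq C$. Using $\|\omega'\|_\infty\leq C$, we find
\[
|\kappa(\omega)-\kappa(\omega')|\leq3nC\,\|\omega-\omega'\|_\infty\leq24n^2\delta C^3<1/C.
\]
On the other hand,
\[
\pi\kappa(\omega')=\sum_{e=1}^pa_e^2\sum_{j\in\Gamma_e}\zeta_j\zeta_{-j}\geq1/C.
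\]
Thus $\pi\kappa(\omega)>0$ for every $a\neq0$. By \eqref{form}, the nullspace of $A$ contains a $p$-dimensional subspace on which $\pi Q$ is positive definite. This holds for both signs, so $p\leq r$.

\emph{Step 3: counting.} Extend each $y\in\R^n$ to $I$ by $y_0=0$ and $y_{-i}=-y_i$. Consider three kinds of linear forms in $y$:
\begin{enumerate}[(a)]
\item $y_k-y_j$ for each link $(j,k)$;
\item $y_i$ for each $i\in[n]\setminus J(u)$;
\item $y_j$ for one index $j$ in each of $\Gamma_1,\dots,\Gamma_p$.
\end{enumerate}
Suppose that all these forms vanish at $y$. By (a), $y$ is constant on each component. This constant is zero if $\Gamma=-\Gamma$, and it is zero by (b) or (c) otherwise. Hence $y=0$, and we can select $n$ of the forms whose values determine $y$.

Now take $y_i=\log u_i$. The vector $u$ is determined by the set $E$, the list of selected forms, and their values, which are integers. There are at most $2^{2n+1}$ sets $E$ and $(3(2n+1)^2)^n$ lists. For a link, $\delta\leq|T_{jk}|\leq1$. By \eqref{scaling}, the value of a form of kind (a) therefore lies in an interval of length $\log(1/\delta)$ that depends only on $E$, $j$, $k$ and $t$. Forms of kind (b) have value zero. At most $r$ forms are of kind (c), and each has at most $H+1$ possible values. The number of vectors $u$ is thus at most
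\[
2^{2n+1}\big(3(2n+1)^2\big)^n\big(1+\log(1/\delta)\big)^n(H+1)^r.\qedhere
\]
\end{proof}

We can now prove the upper bound for the original problem.

\begin{theorem}\label{thm:upper}
Apply Algorithm~\ref{alg} to each feasible piece of \eqref{problem}. The best point returned has value at most $f^*+\epsilon\Delta$. The computation solves at most
\begin{equation}\label{main}
\Pi\cdot n^{O(n)}\log^{r+1}(1/\epsilon)
\end{equation}
convex programs, where the implied constant is absolute. It produces an $\epsilon$-tree with at most this many leaves, each bounded by a single quadratic cut. The same tree is an $\epsilon$-tree for \eqref{sdp} and for every stronger relaxation.
\end{theorem}

\begin{proof}
By \S\ref{sec:standard}, it suffices to treat a problem in standard form. Let $N:=\lceil\log(n^3/\epsilon)\rceil$. A processed node has level $2^{-j}t_{\rm root}$ with $0\leq j<N$. Passing to a child either halves the level or increases the number of positive lower bounds. Processed nodes therefore have depth at most $N+n$. Each step reduces $u_i$ by a factor of at most $2^M$, so their upper bounds are at least $2^{-H}$, where $H:=M(N+n)$.

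Distinct major nodes have distinct triples $(l,u,t)$. For two nodes on one path, this follows from the preceding observation. Any other two nodes have full-dimensional boxes with disjoint interiors. For each $u$, there are at most $2^n$ choices of $l$. We apply Propositions~\ref{prop:pair} and~\ref{prop:count} at each level, with $\log C=O(n^2)$. The number of processed nodes is at most
\[
N\cdot2^n\cdot n^{O(n)}(H+1)^r=n^{O(n)}\log^{r+1}(1/\epsilon).
\]
In particular, the algorithm stops. Each processed node requires at most $2KM+1$ problems \eqref{prox}. It has at most $(M+1)^n$ children, each with $M^{2n}$ cells. These factors are absorbed in $n^{O(n)}$.

At termination, \eqref{root} shows that the selected node has $t\leq\epsilon\Delta$. Hence $F(z)\leq\epsilon\Delta$. By the selection rule and \eqref{eval}, every cell of every open node has a bound of at least $\beta\geq f(z)-t\geq f^*-\epsilon\Delta$. All the subdivisions can be carried out one binary split at a time. These cells are therefore the leaves of an $\epsilon$-tree.
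\end{proof}

\section{Lower bounds on the size of the tree}\label{sec:lower}

The proofs in this section use only the fact that the leaves cover the feasible set. They apply to all choices of branching variables and branching points.

\subsection{Trees with semidefinite bounds}

We first show that the exponent in \eqref{main} cannot be lowered, even by optimizing over all quadratic cuts at every node.

\begin{theorem}\label{thm:lower}
Let $r\geq1$, and consider $f(x)=\sum_{k=1}^rx_{2k-1}x_{2k}$ on $[0,1]^{2r}$, for which $k_+=k_-=r$. Every $\epsilon$-tree for \eqref{sdp} has at least $(8\Lambda^2)^{-r}\ln^{r+1}(1/\epsilon)$ leaves, where $\Lambda:=\ln(1024r)$.
\end{theorem}

\begin{proof}
Here $f^*=0$ and $\Delta=r$. We use the measure $\nu$ with density $\prod_ix_i^{-1}$, and the set
\[
\Omega:=\{x\in(0,1]^{2r}:\epsilon\leq x_{2k-1}x_{2k}\leq2x_{2j-1}x_{2j},\ \forall j,k\in[r]\}.
\]
Let $\ell:=\ln(1/\epsilon)\geq1$. Under $\nu$, the quantities $\ell_k:=-\ln(x_{2k-1}x_{2k})$ have joint density $\prod_k\ell_k$. Divide $[\ell/2,\ell]$ into $\lceil\ell\rceil$ equal intervals. Their length lies between $1/4$ and $1/2<\ln2$. A point belongs to $\Omega$ if all its $\ell_k$ lie in the same interval. Hence $\nu(\Omega)\geq\ell(\ell/8)^r$. It remains to show that $\nu(\Omega\cap B)\leq\Lambda^{2r}$ for every leaf $B=[l,u]$.

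Write $B$ as a product of rectangles $R_1,\dots,R_r$, and let
\[
g_k:=\min_{R_k}\Big(x_{2k-1}x_{2k}-\sqrt{\eta_{2k-1}(x)\eta_{2k}(x)}\Big).
\]
In \eqref{sdp}, take $W$ block diagonal, with blocks $hh^T$ for $h=(\sqrt{\eta_{2k-1}},-\sqrt{\eta_{2k}})^T$. This shows that $\sum_kg_k\geq\mu_{\rm SDP}(B)\geq-r\epsilon$. Let $\tau:=\max\{\epsilon,\max_kl_{2k-1}l_{2k}\}$. Evaluating at the lower corners gives $g_k\leq\tau$ for all $k$, and therefore $g_k\geq-2r\tau$ for all $k$. Every $x\in\Omega\cap B$ satisfies $x_{2k-1}x_{2k}\geq\tau/2$ for all $k$. By symmetry, it is enough to prove that $\{x\in R_1:x_1x_2\geq\tau/2\}$ has two-dimensional $\nu$-measure at most $\Lambda^2$.

We may assume that this measure is positive. It is at most $a_1a_2$, where
\[
a_i:=\min\{\ln(u_i/l_i),\ \ln(2u_1u_2/\tau)\}
\]
and $u_i/0=\infty$. Suppose that $a_1\geq a_2$, and let $\theta:=1-e^{-a_2}$, so that $u_2-l_2\geq\theta u_2$. We claim that
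\begin{equation}\label{side}
a_1\leq\ln(256r/\theta^2).
\end{equation}
This is immediate if $l_1>\theta^2u_1/128$. Otherwise, take $x_1=\theta^2u_1/64$ and $x_2=(l_2+u_2)/2$. Then $\sqrt{\eta_1}\geq\theta u_1/16$ and $\sqrt{\eta_2}\geq\theta u_2/2$. It follows that
\[
-2r\tau\leq g_1\leq u_1u_2\Big(\frac{\theta^2}{64}-\frac{\theta^2}{32}\Big)=-\frac{\theta^2u_1u_2}{64},
\]
which again gives \eqref{side}. If $a_2\geq1$, then $\theta\geq1/2$ and $a_1a_2\leq a_1^2\leq\Lambda^2$. If $a_2<1$, then $\theta\geq a_2/2$ and $a_1a_2\leq a_2(\Lambda+2\ln(1/a_2))\leq\Lambda+1\leq\Lambda^2$.
\end{proof}

The same order of growth occurs for every inertia with $\min\{k_+,k_-\}=r\geq1$. To see this, add terms $x_j^2$ or $x_j(1-x_j)$ in new variables $x_j\in[0,1]$, and restrict the leaves to the face on which these variables vanish. Restriction cannot decrease $\mu_{\rm SDP}$, and $\Delta$ grows by a factor of at most $n$.

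The McCormick inequalities are exact on the instance of Theorem~\ref{thm:lower}, so it is natural to ask what happens when they are added to \eqref{sdp}. In our variables, they read
\begin{equation}\label{rlt}
-\min\{(x_i-l_i)(x_j-l_j),\ (u_i-x_i)(u_j-x_j)\}\leq W_{ij}\leq(x_i-l_i)(u_j-x_j),\quad\forall i,j.
\end{equation}
The next proposition shows that the exponent remains linear in $r$. It uses the CHSH form~\cite{chsh} and Tsirelson's vectors~\cite{tsirelson}.

\begin{proposition}\label{prop:rlt}
For every $p\geq1$, there is a QP with $n=8p$ and $r=3p$ on which every $\epsilon$-tree for \eqref{sdp} strengthened by \eqref{rlt} has at least $(\ln(1/\epsilon)/\ln(100p))^p$ leaves.
\end{proposition}

\begin{proof}
A block consists of $v,w\in[0,1]^4$ with $v_1+v_2=v_3+v_4$ and $w_1+w_2=w_3+w_4$. Write $v_0=v_1+v_2$, $v'=v_1-v_2$ and $v''=v_3-v_4$, and similarly for $w$. Let
\[
g(v,w):=2v_0w_0-v'(w'+w'')-v''(w'-w'').
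\]
Since $|v'|,|v''|\leq v_0$ and $|w'+w''|+|w'-w''|\leq2w_0$, we have $0\leq g\leq16$. Let $f$ be the sum of $g$ over $p$ independent blocks. Then $f^*=0$ and $\Delta\leq16p$. Also $r=3p$, because $g$ is a nondegenerate bilinear form on two three-dimensional spaces.

Let $R:=100p$. Consider the points whose $k$-th block is $(a_k\one,(\epsilon/a_k)\one)$, where each $a_k\in[\epsilon,1]$ is an integer power of $R$. There are at least $(\ln(1/\epsilon)/\ln R)^p$ such points, and each of their blocks has $g=8\epsilon$. Suppose that a leaf contains two of them. In a block where they differ, the leaf contains $[a/R,a]^4\times[a'/R,a']^4$ for some $a,a'$ with $aa'\geq R\epsilon$.

Take one of the two points and change this block to $(a\one/2,a'\one/2)$, where $g=2aa'$. Assign the following vectors in $\R^2$ to the variables of this block:
\[
v_1,v_2:\ \pm0.45a\,e_1,\qquad v_3,v_4:\ \pm0.45a\,e_2,
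\]
\[
w_1,w_2:\ \pm0.45a'(e_1+e_2)/\sqrt2,\qquad w_3,w_4:\ \pm0.45a'(e_1-e_2)/\sqrt2.
\]
Assign zero to all other variables, and let $W$ be the Gram matrix. Then $W\succeq0$ and $AW=0$. The length of each vector is at most the distance of its variable from either bound, so \eqref{rlt} holds, including the case $i=j$. Finally, $\langle Q,W\rangle=-0.81\cdot2\sqrt2\,aa'\leq-9aa'/4$. The bound at the leaf is therefore at most $8p\epsilon-R\epsilon/4=-17p\epsilon<-\epsilon\Delta$, a contradiction.
\end{proof}

\subsection{Trees with weaker diagonal perturbations}

The cuts in Algorithm~\ref{alg} are nonuniform, and they need to be convex only on the nullspace of $A$. We now give up each feature in turn. The spectral bound of~\cite{nrs21} is the best bound $\mu_d(B)$ for which $d\in\D$ is a multiple of $\one$. For $\alpha\geq0$, let $\D_\alpha:=\{d:Q+\diag(d)+\alpha A^TA\succeq0\}$. The semi-infinite relaxation of~\cite{nrs22} with penalty $\alpha$ has the value
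\[
\mu^\alpha(B):=\inf\Big\{\sup_{d\in\D_\alpha}\big(f(x)-d^T\xi\big): Ax=b,\ x\in B,\ 0\leq\xi\leq\eta(x)\Big\}.
\]
The case $\alpha=0$ is the relaxation of~\cite{dong}.

\begin{theorem}\label{thm:weak}
The following statements hold:
\begin{enumerate}[(i)]
\item For every $n\geq2$, there is a QP with $r=1$ on which every $\epsilon$-tree for the spectral bound has at least $(8\epsilon)^{-(n-1)/2}$ leaves.
\item For every odd $n\geq3$, there is a QP with $r=0$ on which every $\epsilon$-tree for $\mu^\alpha$ has at least $(4(1+\alpha)\epsilon)^{-(n-1)/4}$ leaves.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), take $f(x)=x_1(x_2+\dots+x_n)$ on $[0,1]^n$. Then $f^*=0$ and $\Delta=n-1$, and the smallest eigenvalue of $Q$ is $-\sqrt{n-1}/2\leq-1/2$. The full-dimensional leaves cover the cube, because their union is closed and dense. Consider one that meets the facet $x_1=0$, and let $w$ be its vector of widths. Evaluating \eqref{qp} at the center of the intersection gives a bound of at most $-\frac18\sum_{i\geq2}w_i^2$. Hence $\sum_{i\geq2}w_i^2\leq8(n-1)\epsilon$. By the arithmetic-geometric mean inequality, the leaf covers a volume of at most $(8\epsilon)^{(n-1)/2}$ of the facet.

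For (ii), let $n=2p+1$, and minimize
\[
f(x)=4x_n(1-x_n)+\sum_{k=1}^p(x_{2k-1}^2-x_{2k}^2)
\]
over $[0,1]^n$, subject to $x_{2k-1}-x_{2k}=0$ for $k\in[p]$. Then $f^*=0$, $\Delta=1$ and $r=0$. The feasible points with $x_n=0$ are optimal, and they are parametrized by $(x_2,x_4,\dots,x_{2p})\in[0,1]^p$. Suppose that a leaf meets this set in a box with center $x$ and widths $w_1,\dots,w_p$. Set
\[
h_{2k}=\frac{w_k}{2},\qquad h_{2k-1}=\frac{\alpha}{1+\alpha}h_{2k},\qquad h_n=0,\qquad\xi_i=h_i^2.
\]
Then $0\leq\xi\leq\eta(x)$, and every $d\in\D_\alpha$ satisfies
\[
f(x)-d^T\xi\leq h^T(Q+\alpha A^TA)h=-\frac{1}{4(1+\alpha)}\sum_{k=1}^pw_k^2.
\]
Thus $w_k^2\leq4(1+\alpha)\epsilon$ for each $k$. The claim follows by comparing volumes in $[0,1]^p$.
\end{proof}

For fixed $n$, Algorithm~\ref{alg} solves these two instances with $O(\log^2(1/\epsilon))$ and $O(\log(1/\epsilon))$ nodes, respectively.

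\section{Conclusions}\label{sec:conclusions}

For fixed $n$ and $r\geq1$, the worst-case size of the smallest spatial branch-and-bound tree with the bounds \eqref{sdp} is $\Theta(\log^{r+1}(1/\epsilon))$ for continuous QPs. One quadratic cut per leaf attains this rate without any regularity assumption. Uniform perturbations and fixed penalties instead lead to a power of $1/\epsilon$, although their errors have the same order in the diameter of a box.

We have not optimized the constants or tested Algorithm~\ref{alg} numerically. A running time polynomial in both the input size and $\log(1/\epsilon)$ should not be expected, since QP with one negative eigenvalue is NP-hard~\cite{pv}. We do not know whether the factor $n^{O(n)}$ can be replaced by $2^{O(n)}$, or whether the logarithm is needed when $r=0$. With all McCormick inequalities added, the optimal exponent lies between $\lfloor r/3\rfloor$ and $r+1$, and its exact value remains open.

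\begin{thebibliography}{99}
\small

\bibitem{abb} C.S. Adjiman, S. Dallwig, C.A. Floudas, A. Neumaier. A global optimization method, $\alpha$BB, for general twice-differentiable constrained NLPs I: Theoretical advances. \emph{Comput. Chem. Eng.} 22 (1998).

\bibitem{ah} C. Ari, R. Hildebrand. Bounded integer quadratic programming through parallelepiped covers and discrete convic optimization. arXiv:2609.17889 (2026).

\bibitem{bkt} M. Bodirsky, M. Kummer, A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312 (2022).

\bibitem{bw} C. Buchheim, A. Wiegele. Semidefinite relaxations for non-convex quadratic mixed-integer programming. \emph{Math. Program.} 141 (2013).

\bibitem{bv} S. Burer, D. Vandenbussche. A finite branch-and-bound algorithm for nonconvex quadratic programming via semidefinite relaxations. \emph{Math. Program.} 113 (2008).

\bibitem{tsirelson} B.S. Cirel'son (Tsirelson). Quantum generalizations of Bell's inequality. \emph{Lett. Math. Phys.} 4 (1980).

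\bibitem{chsh} J.F. Clauser, M.A. Horne, A. Shimony, R.A. Holt. Proposed experiment to test local hidden-variable theories. \emph{Phys. Rev. Lett.} 23 (1969).

\bibitem{chkm} W. Cook, M. Hartmann, R. Kannan, C. McDiarmid. On integer points in polyhedra. \emph{Combinatorica} 12 (1992).

\bibitem{delpia} A. Del Pia. Rational Jacobi rotations and the complexity of approximating mixed integer quadratic programming. arXiv:2607.29386 (2026).

\bibitem{dong} H. Dong. Relaxing nonconvex quadratic functions by multiple adaptive diagonal perturbations. \emph{SIAM J. Optim.} 26 (2016).

\bibitem{dk} K. Du, R.B. Kearfott. The cluster problem in multivariate global optimization. \emph{J. Global Optim.} 5 (1994).

\bibitem{kb} R. Kannan, P.I. Barton. The cluster problem in constrained global optimization. \emph{J. Global Optim.} 69 (2017).

\bibitem{knuth} D.E. Knuth. Semi-optimal bases for linear dependencies. \emph{Linear Multilinear Algebra} 17 (1985).

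\bibitem{nrs21} C.J. Nohra, A.U. Raghunathan, N.V. Sahinidis. Spectral relaxations and branching strategies for global optimization of mixed-integer quadratic programs. \emph{SIAM J. Optim.} 31 (2021).

\bibitem{nrs22} C.J. Nohra, A.U. Raghunathan, N.V. Sahinidis. SDP-quality bounds via convex quadratic relaxations for global optimization of mixed-integer quadratic programs. arXiv:2106.13721 (2021).

\bibitem{pv} P.M. Pardalos, S.A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. \emph{J. Global Optim.} 1 (1991).

\bibitem{ss} J.P. Shectman, N.V. Sahinidis. A finite algorithm for global minimization of separable concave programs. \emph{J. Global Optim.} 12 (1998).

\bibitem{vavasis} S.A. Vavasis. Approximation algorithms for indefinite quadratic programming. \emph{Math. Program.} 57 (1992).

\bibitem{vy} S.A. Vavasis, Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. \emph{Math. Program.} 74 (1996).

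\bibitem{wsb} A. Wechsung, S.D. Schaber, P.I. Barton. The cluster problem revisited. \emph{J. Global Optim.} 58 (2014).

\bibitem{ye} Y. Ye. On affine scaling algorithms for nonconvex quadratic programming. \emph{Math. Program.} 56 (1992).

\end{thebibliography}

\end{document}
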